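# CLIQUE-HARDNESS OF OPTIMAL NESTED PARTITIONS IN THE PLANE AND A DICHOTOMY IN CLUSTER ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of a point set is consecutive if the convex hulls of its parts do not overlap, and nested if, of any two parts, one has no point inside the hull of the other. Suppose that each part costs a fixed power of its size times an increasing, concave, unbounded function of its variance, subject to mild regularity conditions. Optimal partitions of $n$ points into $p$ parts are then nested, and in fixed dimension they lie among $n^{O(p)}$ candidates. For the sum of squares they are consecutive, and the planar problem is known to be solvable with exponent $o(p)$. We show that no other criterion of this family allows such an exponent, unless $q$-cliques can be detected with exponent $o(q)$. For each of the others, the clique problem reduces to the planar problem with $4q+1$ parts. This covers the sum of squared pairwise distances, the sum of variances, Neyman stratification, and the spherical Gaussian likelihood. It also holds for the sum of squares with two distinct part weights. Finally, we answer a question of Boros and Hwang by giving nine points and an additive cost for which all two-part problems have nested optima, while the three-part problem has none.

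**Key words.** clustering, nested partitions, consecutive partitions, parameterized complexity

**AMS subject classifications.** 62H30, 05A18, 68Q17

## 1. Introduction.

Let $X$ be a set of $n$ distinct points in $\mathbb R^d$, and let $\pi=(\pi_1,\dots,\pi_p)$ be a partition of $X$ into nonempty parts. As in [6], we speak of a *$p$-partition* when only $p$ is given, and of a *shape-partition* when the sizes of the parts are given too. For $A\subseteq X$, let $\bar A$ be its centroid and let $S(A)=\sum_{x\in A}|x-\bar A|^2$. The classical cost of a partition is the sum of squares, or $k$-means cost,

$$\sum_{i=1}^p S(\pi_i).\tag{1}$$

Its optimal partitions are *consecutive*: the convex hulls of the parts have disjoint relative interiors. On the line this goes back to Fisher [12] and leads to a dynamic program. In any fixed dimension, Inaba, Katoh, and Imai [15] find an optimum by enumerating $n^{O(p)}$ partitions.

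In the plane one can do better, because the adjacency graph of disjoint convex regions has small separators. Bai, Fomin, and Xu [2, Theorem 1] minimize (1) in time $n^{O(p/(\log p)^{2/3})}$ times a polynomial in the input length. Say that $X$ lies on a *polynomial grid* if its coordinates are fractions with a common denominator, and this denominator and all numerators are at most $n^5$ in absolute value. There are then only polynomially many possible centroids, and the algorithm of Cohen-Addad, de Mesmay, Rotenberg, and Roytman [9] takes time $n^{O(\sqrt p)}$ (see [2, §1.2]).

Many criteria in use do not have consecutive optima. A partition is *nested* if, of any two parts, one has no point in the relative interior of the convex hull of the other. Boros and Hammer [5] introduced this notion and proved that optimal partitions are nested for the sum of squared pairwise distances. Boros and Hwang [6] did the same for weighted sums of squares and for the sum of variances. They closed with two questions on the strength of nestedness.

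The first asks whether the existence of nested optimal 2-partitions implies the existence of nested optimal $p$-partitions. This is true on the line [14], and they left higher dimensions open. The second, which they posed for the line, asks whether dynamic programming can improve on the enumeration of nested partitions.

In this paper we answer both questions for the plane. The answer to the first is negative. The answer to the second is a dichotomy, which uses the following standard assumption [2, 8].

*Clique hypothesis.* For no computable function $C$ can one decide in time $C(q)N^{o(q)}$ whether a graph with $N$ vertices has a clique of size $q$.

Under this hypothesis, a criterion in the family (2) below, with equal part weights, admits exponent $o(p)$ in the plane exactly when its optimal partitions are always consecutive. This happens only for criteria equivalent to (1). The lower bound holds on a polynomial grid, where the exponent therefore jumps from $O(\sqrt p)$ to order $p$. The reductions themselves are unconditional and show W[1]-hardness in $p$.

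The closest earlier lower bounds need more dimensions. They concern (1) in dimension four with prescribed candidate centers [9], and (1) in dimension three with free centers [2]. From [9] we take the idea of using a Voronoi diagram with quadratically many adjacencies. Pairs of clusters also serve as selectors in [2]. Our diagram is a version of the quadratic-size weighted Voronoi diagram of Aurenhammer and Edelsbrunner [1]. The main task is to impose an arbitrary constraint at each adjacency without spending any further part on it.

## 2. The main results.

We consider the cost functions

$$F(\pi)=\sum_{i=1}^p w_i\,m_i^{\alpha}\,g\!\left(\frac{S(\pi_i)}{m_i}\right),\qquad m_i=|\pi_i|-\gamma .\tag{2}$$

Here $w_i>0$, the exponent $\alpha$ is rational, and $\gamma\in\{0,1\}$ selects the divisor in the variance. If $\gamma=1$, singletons cost $0$.

The function $g$ is continuous, nonnegative, and unbounded on $[0,\infty)$. On $(0,\infty)$ it has three continuous derivatives, with $g'>0\ge g''$. We also admit $g=\log$ with $\alpha=1$, in which case singletons are forbidden. We assume that $g$ and these derivatives are computable, at rational arguments in time polynomial in the number of digits required.

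Three cases will be distinguished.

(a) $\alpha=1$, $g(V)=V$, and $w_i\in\{1,\rho\}$ for a fixed algebraic number $\rho>1$.

(b) All $w_i=1$, $g$ is affine, and $\alpha\ne1$.

(c) All $w_i=1$ and $g$ is not affine.

THEOREM 2.1. *Fix a cost function of type* (a), (b), *or* (c). *Given a graph with $N$ vertices and an integer $q$, put $p=4q+1$. In case* (a), *let exactly $2q$ of the weights equal $\rho$. In time $C(q)N^{O(1)}$, with $C$ computable, one can construct a set $X$ of $n$ distinct points on a polynomial grid in the plane, and rationals $\tau<\tau'$ of $O(\log n)$ bits, with the following property. If the graph has a $q$-clique, then some $p$-partition of $X$ has cost at most $\tau$. Otherwise every $p$-partition has cost at least $\tau'$.*

THEOREM 2.2. *In cases* (a) *and* (b) *the same statement holds for shape-partitions, with a shape supplied by the construction. In case* (a) *all sizes can be taken equal.*

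Each part will consist of a large core near a prescribed site, together with comparatively few points that are almost tied between two sites. We first place the sites. We then encode the graph in a quadratic function of the ways to break the ties. Finally, we realize this function as the second-order expansion of $F$.

In the proofs, the constants in $O(\cdot)$ and $\Theta(\cdot)$, and small positive constants $c$, depend only on the cost function and on $q$. They can be computed from $q$. The degrees of all polynomial bounds are independent of $q$.

There are two *kinds* of sites. For $t=1,2$ put $\varphi_t(\mu,\nu)=\mu^\alpha g(\nu/\mu)$, except that $\varphi_2(\mu,\nu)=\rho\nu$ in case (a). We choose positive integers $\mu_t$ and positive rationals $\nu_t$ so that the slopes $\omega_t=\partial_\nu\varphi_t(\mu_t,\nu_t)$ satisfy $\omega_1<\omega_2$.

- In case (a), let $\nu_1=2$ and $\nu_2=1$. Any fixed $\mu_1,\mu_2$ will do.
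- In case (b), let $\nu_1=\nu_2=1$ and $\{\mu_1,\mu_2\}=\{1,2\}$, with $\mu_1^{\alpha-1}<\mu_2^{\alpha-1}$.
- In case (c), let $\mu_1=\mu_2=1$, and take $\nu_1>\nu_2$ in an interval on which $g''<0$.

In all cases write $\rho=\omega_2/\omega_1$. For $L>0$ let

$$I(L)=\{\xi:\rho(\xi-L)^2\le\xi^2\}=\left[\frac{L\sqrt\rho}{\sqrt\rho+1},\ \frac{L\sqrt\rho}{\sqrt\rho-1}\right].$$

Choose integers $L_1<\dots<L_q$ so that the intervals $I(L_j)$ are disjoint, lie to the right of $1$, and contain $L_j\pm1$ in their interiors. For a small rational $\varepsilon>0$, the sites of kind 1 and of kind 2 are, respectively,

$$u_l=(0,2l\varepsilon)\quad(1\le l\le 2q+1)\qquad\text{and}\qquad v_j=(L_j,0),\ \ v_j'=(L_j,-2\varepsilon)\quad(1\le j\le q).$$

We call $\{u_{2i-1},u_{2i}\}$ the $i$th *row pair* and $\{v_j,v_j'\}$ the $j$th *column pair*. The site $u_{2q+1}$ is unpaired. A site $a$ inherits $\varphi_a,\mu_a,\nu_a,\omega_a$ from its kind, and we put $D_a(x)=\omega_a|x-a|^2$. If each point of the plane goes to the site minimizing $D_a$, the row pairs give thin horizontal strips, and each column pair gives a nearly circular region that interrupts all of them.

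A *contact* $e$ consists of a point $x_e$ and two sites, its *tail* $a$ and its *head* $b$, such that $D_a(x_e)=D_b(x_e)$ and every other site gives a larger value. The gradient of $D_b-D_a$ at $x_e$ is nonzero. Indeed, $\omega_a(x_e-a)=\omega_b(x_e-b)$ and $D_a(x_e)=D_b(x_e)$ together would force $a=b$. We use three families.

- *Selector contacts.* For each pair $s$, the contacts $e_s^+$ and $e_s^-$ join its two sites. They lie at the midpoint of the pair plus $(1,0)$ and $(-1,0)$, respectively. Their orientations are chosen below.
- *Crossing contacts.* For $l\le2q$ and $j\le q$ there is a contact from $u_l$ to $v_j$. It lies at the height of $u_l$, near the left end $\xi_j$ of $I(L_j)$. Thus two crossing contacts join each row pair to each column pair.
- *Balancing contacts.* These are the midpoints of $u_lu_{l+1}$ and of $v_jv_j'$, and, for each $j$, a contact between $v_j$ and $u_{2q+1}$ vertically above $v_j$, near height $L_j/\sqrt{\rho-1}$. Each is taken in both orientations. They join the sites in a spanning tree.

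For small $\varepsilon$ all of these exist and are contacts. The positions described by "near" continue simple roots of quadratic equations at $\varepsilon=0$. Sites with a common abscissa are compared by height alone. Every other required inequality is already strict at $\varepsilon=0$, by the choice of the $L_j$.

For a site $a$ define

$$k_a(x,x')=\begin{cases}\dfrac{\omega_a}{\mu_a}\left[\dfrac{\alpha-1}{2}\left(|x-a|^2+|x'-a|^2\right)-\langle x-a,x'-a\rangle\right]&\text{in cases (a), (b)},\\[2ex] \tfrac12\,g''(\nu_a)\,|x-a|^2\,|x'-a|^2&\text{in case (c)}.\end{cases}\tag{3}$$

Let $\iota_a(e)$ be $1$ if $a$ is the head of $e$, $-1$ if it is the tail, and $0$ otherwise. Put

$$H(e,e')=\sum_a\iota_a(e)\,\iota_a(e')\,k_a(x_e,x_{e'}),\qquad G_s(e)=-2\left[H(e,e_s^+)+H(e,e_s^-)\right].$$

Note that $H(e,e')=0$ if the two contacts share no site. For a crossing contact $e$, let $A_e$ and $B_e$ be the values of $G_s(e)$ for its row pair and its column pair.

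LEMMA 2.3. *For small $\varepsilon$, the selector contacts can be oriented so that the following hold.*

(i) *For each pair $s$ there are $\beta_s,\lambda_s>0$ with $H(e_s^+,e_s^-)=-\beta_s$ and $H(e_s^+,e_s^+)=H(e_s^-,e_s^-)=\beta_s-\lambda_s$.*

(ii) *The product $A_eB_e$ is nonzero, and has opposite signs at the two crossing contacts joining a given row pair to a given column pair.*

(iii) *In case* (a), *$e_s^+$ and $e_s^-$ have opposite orientations, and $G_s(e)=0$ for every balancing contact $e$.*

*Proof.* Relative to either site $a$ of a pair, its selector contacts lie at $(1,\pm\varepsilon)$ and $(-1,\pm\varepsilon)$, with the same second coordinate. Let $k'$ be the value of $k_a$ on these two points, and $k$ its value on either point taken twice. In cases (a) and (b),

$$k'=\frac{\omega_a}{\mu_a}\left[\alpha+(\alpha-2)\varepsilon^2\right],\qquad k=k'-\frac{2\omega_a}{\mu_a}.$$

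So for small $\varepsilon$ we have $k'>0$ if $\alpha>0$, and $k'<0$ if $\alpha\le0$. In case (c), $k=k'<0$.

Orient the two contacts alike if $k'<0$, and put $\sigma=1$. Orient them oppositely if $k'>0$, and put $\sigma=-1$. Then (i) holds with $\beta_s=2|k'|$ and $\lambda_s=2(|k'|-k)>0$.

If a crossing contact $e$ meets the pair $s$ in the site $a$, then

$$G_s(e)=-2\,\iota_a(e)\,\iota_a(e_s^+)\left[k_a(x_e,x_{e_s^+})+\sigma\,k_a(x_e,x_{e_s^-})\right].\tag{4}$$

As $\varepsilon\to0$, the vector $x_e-a$ tends to $(\xi,0)$, where $\xi$ is $\xi_j$ or $\xi_j-L_j$ and is nonzero. In cases (a) and (b) the bracket tends to $-2\xi\omega_a/\mu_a$ if $\alpha>0$, and to $(\alpha-1)(\xi^2+1)\omega_a/\mu_a$ if $\alpha\le0$. In case (c) it tends to $g''(\nu_a)\xi^2$. None of these limits vanishes.

The two crossing contacts in (ii) give the same limits. They share their head, whereas $\iota_a(e_s^+)$ has opposite signs at their tails. Hence $B_e$ keeps its sign and $A_e$ changes sign.

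In case (a) we have $\sigma=-1$, and the bracket in (4) is a multiple of the first coordinate of $x_e-a$. For a balancing contact, $G_s(e)$ is the sum of the expressions (4) over its ends in $s$. The contact lies vertically above or below each such end. This proves (iii). □

Fix such an $\varepsilon$. A *token system* is a finite set of tokens $z$, each with a contact $e(z)$ and a real *price* $\theta_z$. For a set $Z$ of tokens, with $n_e$ of them at the contact $e$, put

$$E(Z)=\sum_{z\in Z}\theta_z+\sum_{e,e'}H(e,e')\,n_e\,n_{e'}.\tag{5}$$

We think of $Z$ as the set of tokens moved from tail to head. Call $Z$ *balanced* if every site receives as many tokens as it loses.

LEMMA 2.4. *From the graph one can construct a number $E^*$ and a token system, with size and prices polynomially bounded in $N$, such that the following hold. If there is no $q$-clique, then $E(Z)\ge E^*+3$ for all $Z$. If there is one, then $E(Z)\le E^*-3$ for some $Z$, which in case* (a) *can be taken balanced.*

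*Proof.* Number the vertices $0,\dots,N-1$. An *assignment* gives a vertex $y_s$ to every pair $s$. Suppose that row pair $i$ receives $y$ and column pair $j$ receives $y'$. Let $\psi_{ij}(y,y')=0$ if $i=j$ and $y=y'$, or if $i\ne j$ and $y,y'$ are adjacent. Otherwise let $\psi_{ij}(y,y')=1$. Let $\psi$ be the sum of these $q^2$ terms. Some assignment has $\psi=0$ exactly when there is a $q$-clique.

Choose integers $\Lambda=O(N)$ and $\Gamma=O(1)$ such that $\Lambda|A_e|\ge N|B_e|$ and $\Gamma|B_e|\ge|A_e|$ for all crossing contacts. Two large integers $P$ and $\Omega$ will be fixed later, in this order. Put $\Omega_s=\Lambda\Omega$ for row pairs and $\Omega_s=\Omega$ for column pairs.

*Crossing tokens.* Let $e$ join row pair $i$ to column pair $j$, and set

$$t_e(y,y')=\Lambda A_e\,y+B_e\,y'.$$

These $N^2$ values are $O(N^2)$, and any two differ by at least $|B_e|$. We may therefore define a function on them by

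$$\chi_e\big(t_e(y,y')\big)=\psi_{ij}(y,y')-\frac{\Gamma}{|A_eB_e|}\,t_e(y,y')^2 .\tag{6}$$

Interpolate it linearly. At each interior node the slope drops by at least $2\Gamma/|A_e|-2/|B_e|\ge0$. Thus $\chi_e$ is concave, and

$$\chi_e(t)=\ell_e(t)+\sum_\theta r_\theta\min(0,\theta-t),$$

where $\ell_e$ is affine, $\theta$ runs over the nodes, and $0\le r_\theta=O(N^2)$. For each node $\theta$, place tokens of price $\Omega\theta$ at $e$, their number being within $1$ of $Pr_\theta$. Let $T=O(PN^4)$ be the total number of crossing tokens.

The coefficient of $yy'$ in the last term of (6) is $-2\Gamma\Lambda\operatorname{sign}(A_eB_e)$. By Lemma 2.3(ii), it cancels between the two contacts for $(i,j)$. Consequently, for every assignment,

$$\sum_{z\ \text{crossing}}\min\big(0,\theta_z-\Omega\,t_{e(z)}\big)=\Omega\Big[2P\psi+\sum_sU_s(y_s)+O(N^4)\Big].\tag{7}$$

Here the $U_s$ are explicit quadratic polynomials with values $O(PN^4)$, and the error comes from rounding the numbers $Pr_\theta$.

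*Selector tokens.* At each of $e_s^+$ and $e_s^-$, place $N-1$ groups of $\Omega_s$ tokens. A token of group $h$ has price $\lambda_s\Omega_s(2h-1)$. At $e_s^+$ we subtract from this price the correction $(\Omega/\Omega_s)\,[U_s(h)-U_s(h-1)]$, which is $O(PN^4)$.

*Balancing tokens.* In case (a) only, place $T$ tokens of price $0$ at each balancing contact.

Let $Z$ minimize $E$. For large $\Omega$ the selector prices increase with $h$, so $Z$ takes the groups in order, the last one possibly in part. Suppose that it takes $\Omega_sx^\pm$ tokens at $e_s^\pm$. By Lemma 2.3(i), their uncorrected prices and the quadratic terms involving only these two contacts add up to

$$\Omega_s^2\left[\beta_s(x^+-x^-)^2+\lambda_s\zeta(x^+)+\lambda_s\zeta(x^-)\right],\tag{8}$$

where $\zeta(x)=\{x\}(1-\{x\})\ge\frac12\operatorname{dist}(x,\mathbb Z)$ and $\{x\}$ is the fractional part.

Let $y_s$ be an integer nearest to $x^+$, and put $\Delta=|x^+-y_s|+|x^--y_s|\le2N$. If $y_s$ is also nearest to $x^-$, the bracket in (8) is at least $\lambda_s\Delta/2$. If not, one of $|x^+-x^-|$ and $\operatorname{dist}(x^\pm,\mathbb Z)$ is at least $1/3$. In both cases the bracket is at least $c\Delta/N$.

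Replacing $x^+$ and $x^-$ by $y_s$ makes (8) zero. It affects $\Omega_s\Delta$ tokens, each of which changes the remaining terms of $E$ by $O(PN^4)$. Hence $\Delta=0$ as soon as $\Omega$ exceeds a suitable multiple of $PN^5$.

We may thus restrict attention to sets $Z$ which, for some assignment, take exactly the first $y_s$ groups at both contacts of every pair $s$. For these, the definition of $G_s$ and Lemma 2.3(iii) give

$$E(Z)=\Omega\sum_s\big[U_s(0)-U_s(y_s)\big]+\sum_{z\in Z\ \text{crossing}}\big(\theta_z-\Omega\,t_{e(z)}\big)+O(T^2).$$

By (7), when the crossing tokens are chosen to minimize the second sum, this equals

$$\Omega\Big[2P\psi+\sum_sU_s(0)+O(N^4)\Big]+O(T^2),$$

whatever balancing tokens are taken. Let $P$ be a large multiple of $N^4$, and $\Omega$ a large multiple of $P^2N^8$. The total error is then below $\Omega P/2$, and $E^*=\Omega[P+\sum_sU_s(0)]$ has the required properties.

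In case (a) the chosen selector tokens are balanced, by Lemma 2.3(iii). The surpluses created by the crossing tokens total at most $T$. They can be returned along the spanning tree by balancing tokens. □

We next turn tokens into points. For an integer $K$, put $R=K^2$ in cases (a) and (b), and $R=K$ in case (c).

LEMMA 2.5. *Consider a system of at most $J$ tokens, with prices at most $J$ in absolute value. Let $K$ be a perfect square exceeding a suitable constant multiple of $J^3$. In time polynomial in $K$, one can construct a set $X$ of $\Theta(K^2)$ distinct points on a polynomial grid, which has a $p$-partition $\pi^Z$ for each set $Z$ of tokens, such that:*

(i) $\left|K^{1-2\alpha}R\,\big(F(\pi^Z)-F_0\big)-E(Z)\right|\le1$, *where* $F_0=K^{2\alpha}\sum_a\varphi_a(\mu_a,\nu_a)$;

(ii) *every optimal $p$-partition is one of the $\pi^Z$;*

(iii) *if $Z$ is balanced, the part of $\pi^Z$ belonging to the site $a$ has $\mu_aK^2+\gamma$ points.*

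*Proof.* We describe the points in the coordinates of the sites, and multiply them by $\sqrt K$ at the end. In the present coordinates $F=K^{2\alpha}\Psi$, where $\Psi$ is the sum over the parts of the terms

$$\varphi\big(m_i/K^2,\ S(\pi_i)/K\big).\tag{9}$$

In case (a), $\varphi$ is $\varphi_1$ or $\varphi_2$ according to the weight of the part. Put $\Psi_0=\sum_a\varphi_a(\mu_a,\nu_a)$ and $\kappa_a=\partial_\mu\varphi_a(\mu_a,\nu_a)$.

A token $z$ with tail $a$ and head $b$ becomes a point $x$ satisfying

$$D_b(x)-D_a(x)+(\kappa_b-\kappa_a)/K=\theta_z/R.\tag{10}$$

Since the gradient at the contact is nonzero, there is such a point within $O(J/K)$ of $x_{e(z)}$.

For each site $a$ we add a *core* $C_a$ of equally spaced points on a horizontal segment. Choose its cardinality, midpoint, and spacing so that $C_a$, together with the tokens of tail $a$, has exactly $\mu_aK^2+\gamma$ points, centroid $a$, and sum of squares $\nu_aK$. Then $S(C_a)=\nu_aK-O(J)$, the spacing is $\Theta(K^{-5/2})$, and $C_a$ lies within $O(K^{-1/2})$ of $a$.

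These sets are the parts of $\pi^\emptyset$. In case (a), the parts of kind 2 receive the weight $\rho$. The partition $\pi^Z$ arises by moving the tokens of $Z$ to their heads, so (iii) holds.

Finally, move the points by at most $K^{-7}$ to distinct points of $K^{-9}\mathbb Z^2$. After multiplication by $\sqrt K$ they lie on a polynomial grid, and all numbers above are needed to only $O(\log K)$ digits. The rounding changes the sum of squares of any subset by $O(K^{-5})$, which is absorbed in the errors below.

*Expansion of the cost.* Let $\pi$ arise from $\pi^\emptyset$ by moving any $O(J)$ points. Let $\delta_a$, $s_a$, and $Q_a$ be the net changes, over the part of $a$, in the sums of $1$, $x-a$, and $|x-a|^2$. All three are $O(J)$, and

$$S(\pi_a)=\nu_aK+Q_a-|s_a|^2/|\pi_a|.$$

Taylor's formula applied to (9) gives

$$K\big(\Psi(\pi)-\Psi_0\big)=\sum_a\Big(\omega_aQ_a+\frac{\kappa_a\delta_a}{K}\Big)+\frac1R\sum_aW_a+O\Big(\frac{J^3}{KR}\Big).\tag{11}$$

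In case (c), $W_a=\frac12g''(\nu_a)Q_a^2$. In cases (a) and (b), $\varphi_a$ is affine in $\nu$ and has mixed derivative $(\alpha-1)\omega_a/\mu_a$ at $(\mu_a,\nu_a)$, so

$$W_a=\frac{\omega_a}{\mu_a}\left[(\alpha-1)\delta_aQ_a-|s_a|^2\right].$$

For $\pi=\pi^Z$, the first sum in (11) is $\sum_{z\in Z}\theta_z/R$ by (10). Replacing each token by its contact point changes $\sum_aW_a$ by $O(J^3/K)$. By (3), it turns this sum into the quadratic part of (5). This proves (i).

To prove (ii), let $\pi$ be an optimal $p$-partition. Then $\Psi(\pi)\le\Psi(\pi^\emptyset)=\Psi_0+O(K^{-6})$.

*Step 1: every term* (9) *is $O(1)$.* It suffices to bound the terms from below, which is immediate if $g\ge0$. Let $g=\log$, so that a term is $\mu\log(\nu/\mu)$ with $\mu=m_i/K^2$ and $\nu=S(\pi_i)/K$. Every part contains two grid points, so $S(\pi_i)\ge K^{-18}/2$. If $m_i\le K^{3/2}$, the term is therefore at least $-O(K^{-1/2}\log K)$. Otherwise the part contains at least $m_i/(2p)$ points of one core, whence $S(\pi_i)\ge cm_i^3K^{-5}$. The term is then at least $\mu\log(c\mu^2)\ge-O(1)$.

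*Step 2: only $O(J)$ core points are misplaced.* For each site $a$, choose a part $\pi_a$ containing at least $|C_a|/p$ points of $C_a$. It has $\Theta(K^2)$ points. Since $g$ is unbounded, Step 1 gives $S(\pi_a)=O(K)$. Its centroid is therefore within $O(K^{-1/2})$ of $a$. So distinct sites have chosen distinct parts, and all $p$ parts have been chosen.

Let $r_a$ count the points of other cores in $\pi_a$, and put $r=\sum_a r_a$. Each such point contributes at least $c$ to $S(\pi_a)$. Hence $r=O(K)$ and $|\pi_a|=\mu_aK^2+O(K)$. A core has squared diameter $O(1/K)$, so deleting $O(K)$ of its points lowers its sum of squares by $O(1)$. It follows that

$$S(\pi_a)\ge\nu_aK-O(J)+c\,r_a.\tag{12}$$

In case (a), if a part of kind 1 had weight $\rho$, then (12) would give $\Psi(\pi)\ge\Psi_0+\rho-1-O(J/K)$. This is impossible, so the weights are placed as in $\pi^\emptyset$.

In all cases the arguments in (9) now lie in a fixed compact rectangle in $(0,\infty)^2$. There the first derivatives of $\varphi_a$ are bounded and $\partial_\nu\varphi_a\ge c$. Thus (12) gives $\Psi(\pi)\ge\Psi_0+cr/K-O(J/K)$, and $r=O(J)$.

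*Step 3: nothing is misplaced.* We may now apply (11). It shows that, up to $O(J^2/K)$, the quantity $K(\Psi(\pi)-\Psi_0)$ is the sum of $D_b(x)-D_a(x)$ over the points $x$ moved from a site $a$ to a site $b$. A token moved to its head contributes $O(J/K)$. A token moved elsewhere, or a moved core point, contributes at least $c$. For large $K$, optimality excludes these last two kinds of move. □

*Proof of Theorem* 2.1. Apply Lemma 2.5 to the system of Lemma 2.4. Both $J$ and $K$ are polynomial in $N$, up to a computable factor depending on $q$. Let $\tau$ and $\tau'$ approximate

$$F_0+K^{2\alpha-1}(E^*\mp1)/R$$

to within $K^{2\alpha-1}/(2R)$. The two lemmas give the assertion. □

*Proof of Theorem* 2.2. In case (a), prescribe the sizes $\mu_aK^2+\gamma$. If there is a clique, a balanced $Z$ gives a partition of this shape with cost at most $\tau$. If there is none, the lower bound holds for every shape. The choice $\mu_1=\mu_2=1$ makes the sizes equal.

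In case (b), use the construction for case (a), with the numbers $\mu_1,\mu_2$ of case (b) and with $\rho=(\mu_2/\mu_1)^{\alpha-1}$. In a partition of the prescribed shape, give weight $\rho$ to the parts of size $\mu_2K^2+\gamma$. Its cost (b) is then a fixed increasing affine function of its cost (a). It remains to transform and round the thresholds. □

We turn to the first question of Boros and Hwang. For an additive cost, they observed that if *all* two-part optima are nested, then so are all $p$-part optima [6, Theorem 2.3]. The question is whether "all" can be replaced by "some." The related notion of sortability of vector partitions is studied in [13, 7], where negative examples for pairwise rearrangement are given. Here we need a cost function for which the hypothesis holds on every subset and for every shape.

THEOREM 2.6. *There are a set $X$ of nine points in the plane and a function $f$ on its subsets such that $F(\pi)=\sum_if(\pi_i)$ has the following properties. Every subset of $X$ with at least two points has a nested optimal shape-partition for each two-part shape, and hence a nested optimal 2-partition. No optimal 3-partition of $X$, and no optimal partition of shape $\{3,3,3\}$, is nested.*

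*Proof.* Take the following points, reading the indices of $o_i$ and $t_i$ modulo 3.

| $i$ | $o_i$ | $t_i$ | $z_i$ |
|---|---|---|---|
| 1 | $(-1,-2)$ | $(3,6)$ | $(0,9)$ |
| 2 | $(-5,3)$ | $(1,3)$ | $(0,10)$ |
| 3 | $(6,4)$ | $(-2,4)$ | $(0,11)$ |

For each $i$, the coordinates show that:

- $t_{i+1}$ is interior to the triangle $o_it_iz_1$;
- $z_1$ and $z_2$ are interior to the triangle $o_it_iz_3$, while $t_{i-1}$ is outside it;
- $o_i$ is a vertex of $\operatorname{conv}X$.

Hence every point of the sequence

$$o_i,\ t_i,\ t_{i+1},\ z_1,\ z_2,\ z_3,\ t_{i-1},\ o_{i+1},\ o_{i-1}\tag{13}$$

lies outside the convex hull of its predecessors.

Let $c_i$ vanish at $o_i,t_i,z_1,z_2,z_3$, equal $1$ at $t_{i-1},t_{i+1},o_{i-1}$, and equal $2$ at $o_{i+1}$. Along (13), the function $c_i-c_{i-1}$ takes the nondecreasing values $-2,-1,0,0,0,0,1,1,1$. Define

$$f(A)=(|A|-3)^2+\min_i\sum_{x\in A}c_i(x).$$

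Let $(A,B)$ be an optimal shape-partition of $Y\subseteq X$. After interchanging the names of the parts if necessary, the minimum for $A$ is attained at some $i$, and that for $B$ at $i$ or $i-1$. Replace $A$ by the first $|A|$ points of $Y$ in the order (13), and $B$ by the rest. The cost does not increase. The new $B$ misses the convex hull of the new $A$, so this optimum is nested.

The 3-partitions of $X$ with cost $0$ are exactly those in which each $\pi_i$ consists of $o_i$, $t_i$, and one of $z_1,z_2,z_3$. These are the optimal ones. Suppose that $z_3\in\pi_i$. Then the interior of $\operatorname{conv}\pi_i$ contains the point $z_1$ or $z_2$ of $\pi_{i-1}$, and the interior of $\operatorname{conv}\pi_{i-1}$ contains $t_i$. The partition is not nested. □

## 3. Applications to clustering.

We first record that enumeration works throughout the family (2). The argument follows Barnes, Hoffman, and Rothblum [4] and Inaba, Katoh, and Imai [15]. It is included to show that Theorem 2.1 gives the right order for the exponent.

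THEOREM 3.1. *For $n$ distinct points in $\mathbb R^d$ and a cost function* (2), *every optimal shape-partition is nested. A list containing the optimal partitions of all shapes with $p$ parts can be generated in $n^{O(dp)}$ arithmetic operations.*

*Proof.* Let $\pi$ be optimal for its shape. For fixed size, the cost of part $i$ is a concave function of its sum of squares. Let $\omega_i>0$ be the slope at $S(\pi_i)$; for a singleton, any positive number will do. By concavity, $\pi$ minimizes $\sum_i\omega_iS(\pi_i)$ among partitions with the same sizes.

Put $D_i(x)=\omega_i|x-\bar\pi_i|^2$. A cyclic exchange of one point each among some of the parts changes their centroids, and recentering then strictly lowers $\sum_i\sum_{x\in\pi_i}D_i(x)$. So the exchange itself must strictly raise this sum. Thus $\pi$ is the unique optimum of a transportation problem. By strict complementarity there are numbers $\kappa_i$ with

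$$D_i(x)+\kappa_i<D_j(x)+\kappa_j\qquad(x\in\pi_i,\ j\ne i).\tag{14}$$

If $\omega_i\ge\omega_j$, this inequality defines a convex set that contains $\pi_i$ and misses $\pi_j$. Hence $\pi$ is nested.

Each $D_i+\kappa_i$ is a linear combination of $1$, the coordinates of $x$, and $|x|^2$. By (14), $\pi$ is determined by a cell of an arrangement of $n\binom p2$ hyperplanes in the space $\mathbb R^{(d+2)p}$ of coefficients. These cells can be enumerated in $n^{O(dp)}$ operations [11]. □

THEOREM 3.2. *For a cost function* (2) *with all $w_i=1$, the following are equivalent.*

(i) *$\alpha=1$ and $g$ is affine.*

(ii) *For every $p$, every optimal $p$-partition of a finite planar set is consecutive.*

*Under the clique hypothesis, they are also equivalent to the following.*

(iii) *An optimal $p$-partition of $n$ rational points in the plane can be found in time $C(p)\,n^{o(p)}$ times a polynomial in the input length, for some computable $C$.*

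*Proof.* Under (i), the cost is an increasing affine function of (1). All $\omega_i$ in the preceding proof can be taken equal, so (14) separates any two parts by a line. This gives (ii), and [2, Theorem 1] gives (iii).

If (i) fails, we are in case (b) or (c). Apply an algorithm as in (iii) to the instances of Theorem 2.1, and evaluate the cost of its output to $O(\log n)$ digits. This decides the clique problem in time $C'(q)N^{o(q)}$, contrary to the hypothesis.

To see that (ii) also fails, take $q=2$ and two tokens. Put one at the crossing contact from $u_1$ to $v_2$, and the other at the balancing contact from $v_1$ to $u_5$. If their prices are large, Lemma 2.5 shows that $\pi^\emptyset$ is optimal. In the parts of $u_1$ and $v_1$, join the centroid to the token. Apart from the tokens, these segments lie in the relative interiors of the two hulls. They cross near $(L_1,2\varepsilon)$. □

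The following criteria are instances of (2):

$$\sum_i\sum_{x,y\in\pi_i}|x-y|^2,\qquad \sum_i\frac{S(\pi_i)}{|\pi_i|-1},\qquad \sum_i\sqrt{|\pi_i|\,S(\pi_i)},\qquad \sum_i|\pi_i|\log\frac{S(\pi_i)}{|\pi_i|}.\tag{15}$$

The first is the criterion of [5, 15], with $\alpha=2$. The second is the sum of variances of [6], with $\alpha=0$ and $\gamma=1$. Both are of type (b). The third is the cost of a stratification under Neyman allocation [10], with the variances of the coordinates added. The fourth is the classification likelihood criterion for spherical Gaussians with unequal variances [3]. These two are of type (c).

COROLLARY 3.3. *For each criterion in* (15), *finding an optimal $p$-partition in the plane is* W[1]-*hard in $p$, even for distinct points on a polynomial grid. Under the clique hypothesis it cannot be done in time $C(p)n^{o(p)}$ for any computable $C$. For the first two criteria, the same holds for shape-partitions.*

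For weighted sums of squares with two parts, Boros and Hwang [6, Corollary 3.2] obtained consecutive optima when $|w_1-w_2|\le w_1/|\pi_1|+w_2/|\pi_2|$. Case (a) shows what happens for many parts when the weights differ by any fixed amount.

COROLLARY 3.4. *Fix a rational $\rho>1$. The hardness conclusions of Corollary* 3.3 *hold for $\sum_iw_iS(\pi_i)$ with $w_i\in\{1,\rho\}$, both for $p$-partitions and for partitions into $p$ parts of equal size.*

## 4. Some concluding remarks.

For the criteria (2), nested optima are as easy to enumerate as consecutive ones, up to a constant factor in the exponent. Under the clique hypothesis, however, in cases (a)–(c) no algorithm reduces that exponent to $o(p)$ in the plane. The reason is that one nested part can interrupt many others, so $p$ parts can interact in order $p^2$ pairs. The lower bounds and Theorem 2.6 carry over to every dimension $d\ge2$ by embedding the plane. Our construction needs the second dimension to keep the strips apart, and it says nothing about the line.

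Three questions are left open.

(i) Theorem 2.2 does not cover case (c), where our selectors change the sizes of the parts. Does the lower bound hold for shape-partitions in that case too?

(ii) Corollary 3.4 keeps $\rho$ fixed, whereas the condition of [6] for consecutiveness allows $\rho-1$ of order $p/n$ for equal sizes. How fast can $\rho$ tend to $1$ while the exponent remains linear in $p$?

(iii) The cost in Theorem 2.6 is tailored to one point set. Is there such an example with a continuous cost that is defined on all finite planar sets and is invariant under rigid motions?
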